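\documentclass[aps,pra,onecolumn,amsfonts,amssymb,amsmath,nofootinbib]{revtex4-2}

\usepackage{amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\ER}{R_{\mathrm{expl}}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\title{An elementary proof of the concept learnability of parameterized quantum models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classical learner sees the expectation values of a quantum model only through finitely many measurements. Gan, Huang, Gil-Fuster and Rebentrost bounded the error of a kernel-based learner in terms of both the number of inputs and the number of shots per input. Their proof draws on the Alphatron analysis, two concentration inequalities and the theory of Rademacher complexity. In this work, we derive their guarantee, for the same algorithm, from two short lemmas that we prove in full. One tracks the distance from the iterates to the target weights. The other follows from translating a Gaussian integral and supplies every probabilistic estimate. The argument also improves the dependence on the approximation error from a square root to a linear one. We make explicit two mild parameter conditions that the original statement omits, and show by example that the statement is false without them.
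\end{abstract}

\maketitle

\section{Introduction}

A classical surrogate lets one predict the output of a quantum model without returning to the quantum device~\cite{schreiber}. The surrogate must be trained on measurement outcomes, which agree with the model only on average. Learning a conditional mean from such random labels is the subject of the \emph{probabilistic concept}, or $p$-concept, framework~\cite{kearns}, brought to quantum information in Ref.~\cite{aaronson}.

Within this framework, Gan, Huang, Gil-Fuster and Rebentrost~\cite{gan} studied a learner that receives $N_1$ inputs and $N_s$ shots per input. Their main theorem bounds its error by five terms, of which only one involves $N_s$. In particular, a model with a good classical representation can be learned from single-shot labels.

Their algorithm is the Alphatron~\cite{goel}, a kernelized descendant of the Isotron~\cite{kalai} and the GLM-tron~\cite{kakade}, and their proof follows the analysis of these methods. It imports a one-step progress lemma from Ref.~\cite{goel}. Hoeffding's inequality then treats approximation and validation, and a vector Bernstein inequality~\cite{kohler} treats shot noise. Passing to unseen inputs takes three more results: the Rademacher generalization theorem, which rests on symmetrization and the bounded differences inequality; the Rademacher complexity of linear functions~\cite{bartlett}; and the contraction principle~\cite{ledoux}. The related analyses known to us also make this last step through covering numbers~\cite{kakade} or Rademacher complexity~\cite{goel,frei,yang}. This raises a question: \emph{can the same guarantee be proved directly, with none of these tools and no loss in the rate?}

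We show that it can. The key observation is that the learner has a small training error, so it is enough to compare training and true errors up to a constant factor. At that precision, a Gaussian perturbation of the weights costs only its variance. A single inequality for Gaussian averages then gives the required generalization bound, with no logarithmic loss. The same inequality controls shot noise, approximation and validation.

The inequality itself is known. It is the Gaussian case of the PAC-Bayesian inequality~\cite{mcallester,catoni}, and we include its proof, which uses only the inequalities of Markov and Jensen. Our treatment of shot noise specializes an argument of Catoni and Giulini~\cite{catonigiulini}. Gaussian perturbations of weights underlie the margin bounds of Ref.~\cite{langford}, and a constant-factor comparison of a truncated square with its perturbation appears in Ref.~\cite{giulini}. Ref.~\cite{paquin} removes such perturbations for smooth losses, with bounds that retain a Rademacher term. Our contribution is to reduce the whole statistical analysis of the learner to this one inequality, and to pair it with a shorter version of the distance argument of Refs.~\cite{kalai,kakade,goel}.

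\section{Preliminaries}
\label{sec:prelim}

This section recalls the setting of Ref.~\cite{gan}: first the data and the error measure, then the classical representation of the quantum model.

\subsection{Probabilistic concept learning}

Let $\rho(x)$ be a quantum state depending on an input $x\in\mathbb{R}^m$, and let $O$ be an observable with $\|O\|_\infty=\Delta$. An example $z=(x,\bar y)$ consists of an input drawn from an arbitrary fixed distribution and the mean $\bar y\in[-\Delta,\Delta]$ of $N_s$ independent measurements of $O$ on $\rho(x)$. The parameterized quantum model (PQM) is the $p$-concept
\begin{equation}
c(x)=\operatorname{tr}(\rho(x)O)=\E[\bar y\,|\,x].
\end{equation}
If $\bar\sigma$ is the variance of one measurement, averaged over $x$, then
\begin{equation}
\sigma^2:=\E[(\bar y-c(x))^2]=\bar\sigma/N_s .
\end{equation}
A hypothesis $h$ is judged by its explicit risk $\ER(h)=\E[(h(x)-c(x))^2]$. Here $\E$ averages over a fresh example, while $\Eh$ will denote the average over the training set. We usually suppress the argument $x$. Vector norms are Euclidean, and $\OO$ hides only absolute constants.

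\subsection{Hypothesis class for parameterized quantum models}

The learner knows a feature map $\phi:\mathbb{R}^m\to\mathbb{R}^p$ with $\|\phi(x)\|\le1$ and a non-decreasing $L$-Lipschitz link function $u:\mathbb{R}\to[-\Delta,\Delta]$. Its hypotheses and their residuals are
\begin{equation}
h_v=u(\langle v,\phi\rangle),\qquad r_v=h_v-c,\qquad v\in\mathbb{R}^p ,
\end{equation}
so that $\ER(h_v)=\E[r_v^2]$. The model is assumed to have a representation
\begin{equation}\label{eq:model}
c=u(\langle w,\phi\rangle+\xi),\qquad \|w\|\le B,\qquad |\xi(x)|\le M,\qquad \E[\xi^2]\le\epsilon_1 ,
\end{equation}
where $B,L,\Delta>0$. The norm bound concerns the target $w$; the algorithm places no constraint on its own weights.

\section{Learnability of parameterized quantum models}

\subsection{Algorithm and learning guarantee}

The algorithm of Refs.~\cite{goel,gan} draws $N_1$ training examples and $N_2$ validation examples, all independent. With a learning rate $\lambda$, it computes
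\begin{equation}\label{eq:update}
w^1=0,\qquad w^{t+1}=w^t+\lambda\,\Eh[(\bar y-h_{w^t})\phi],\qquad t=1,\dots,T.
\end{equation}
Among $h_{w^1},\dots,h_{w^T}$, it returns a hypothesis $h$ with the least mean squared error on the validation labels. Writing $w^t=\sum_i\alpha_i^t\phi(x_i)$ gives the kernel form stated as Algorithm~1 in Ref.~\cite{gan}.

\begin{theorem}[$p$-concept learnability of PQMs]\label{thm:main}
In the setting of Sec.~\ref{sec:prelim}, let $N_1,N_2,N_s,T$ be any positive integers, let $\lambda=1/L$ and $\delta\in(0,1)$, and put
\begin{equation}
\eta=\frac{\log(4/\delta)}{N_1},\qquad \eta'=\frac{\log(8T/\delta)}{N_2}.
\end{equation}
With probability at least $1-\delta$, the returned hypothesis satisfies
\begin{equation}\label{eq:main}
\ER(h)\le\OO\Big(L^2\epsilon_1+L^2M^2\eta+LB\sigma\sqrt{\eta}+LB\Delta\eta
+\frac{LB\Delta}{\sqrt{N_1}}+\Delta^2\eta+\frac{L^2B^2}{T}+\Delta^2\eta'\Big).
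\end{equation}
\end{theorem}

The complete proof is in App.~\ref{app:proof}. The terms come in four pairs, which account for (i) the approximation of the model, (ii) shot noise, (iii) generalization to unseen inputs, and (iv) the finite number of iterations and the selection among them.

\subsection{Asymmetrical effects of \texorpdfstring{$N_1$ and $N_s$}{N1 and Ns}}

The guarantee of Ref.~\cite{gan} is expressed through
\begin{equation}
\epsilon_2=\sqrt[4]{\frac{\log(1/\delta)}{N_1}},\qquad
\epsilon_3=\sqrt{\frac1{N_1}},\qquad
\epsilon_4=\sqrt{\frac{\bar\sigma\log(1/\delta)}{N_1N_s}},\qquad
\epsilon_5=\sqrt{\frac{\log(1/\delta)}{N_1}} .
\end{equation}
All four decrease with $N_1$, and only $\epsilon_4$ decreases with $N_s$. As usual in such bounds, we read $\log(1/\delta)$ and $\log(T/\delta)$ as being at least $1$, which changes nothing for $\delta\le1/e$.

\begin{corollary}[Theorem~1 of Ref.~\cite{gan}]\label{cor:gan}
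In the setting of Thm.~\ref{thm:main}, let $T\ge BL/(\epsilon_4+\Delta\epsilon_3)$ and $N_2\ge\sqrt{N_1}\log(T/\delta)$, and suppose that
\begin{equation}\label{eq:range}
\log(1/\delta)\le\OO\Big(\max\Big\{\sqrt{N_1},\ \frac{N_1\sigma^2}{\Delta^2},\ \frac{N_1\Delta^2}{L^2B^2}\Big\}\Big).
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:gan}
\ER(h)\le\OO\big(L\Delta\sqrt{\epsilon_1}+L\Delta M\epsilon_2+LB\Delta\epsilon_3+LB\epsilon_4+\Delta^2\epsilon_5\big).
\end{equation}
Without Eq.~\eqref{eq:range}, the same bound holds with the further term $LB\Delta\epsilon_5^2$.
\end{corollary}

This follows by comparing terms, as shown in App.~\ref{app:cor}. The corollary covers the choice $T=\lceil BL/\epsilon_4\rceil$ of Ref.~\cite{gan}. It also covers their choice $N_2=\lceil N_1\Delta^2\log(T/\delta)\rceil$ as soon as $N_1\Delta^4\ge1$, which is automatic for Pauli observables and projectors. Constant factors in $T$ and $N_2$ affect only the constant in Eq.~\eqref{eq:gan}.

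\subsection{Range of validity}

Neither Eq.~\eqref{eq:range} nor the normalization $N_1\Delta^4\ge1$ appears in the statement in Ref.~\cite{gan}. Both hold for any fixed $\delta$ and $\Delta$ once $N_1$ is large, and the first entry of the maximum already admits every $\delta\ge e^{-\sqrt{N_1}}$. They are also implicit in the original proof. The vector Bernstein inequality quoted there applies to deviations of order at most $\sigma^2/\Delta$, which for $\epsilon_4$ is the second entry of the maximum. That proof further takes $B>1$ and $B\propto\Delta$. No proof can simply omit the two conditions.

\begin{proposition}[Need for the parameter conditions]\label{prop:range}
The guarantee in Eq.~\eqref{eq:gan} is false, with any absolute constant,
\begin{enumerate}
\item[(a)] if all $\delta\in(0,1)$ are allowed, even for $L=\Delta=1$ and any choice of $T$ and $N_2$;
\item[(b)] if all $\Delta>0$ are allowed with the choices of $T$ and $N_2$ in Ref.~\cite{gan}, even for $\delta=1/8$.
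\end{enumerate}
\end{proposition}

The examples are given in App.~\ref{app:range}. They play no part in the proof of the guarantee.

\section{Discussion}

The learnability of PQMs from limited measurements rests on two facts. Monotonicity of the link makes the iterates approach the target weights until the training residual is small. Lipschitz continuity makes that residual insensitive to a Gaussian perturbation of the weights, and this is enough for it to generalize. Tab.~\ref{tab:tools} lists what the two lemmas of App.~\ref{app:proof} replace.

\begin{table}[h]
\begin{tabular}{lll}
\toprule
Step & Results quoted in Ref.~\cite{gan} & Proved and used here\\
\midrule
Training & Lem.~11 of Ref.~\cite{goel} & Lem.~\ref{lem:descent}\\
Approximation & Hoeffding's inequality & Lem.~\ref{lem:shift}\\
Shot noise & Vector Bernstein inequality & Lem.~\ref{lem:shift}\\
Generalization & Rademacher bound, linear class bound, contraction & Lem.~\ref{lem:shift}\\
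Validation & Hoeffding's inequality & Lem.~\ref{lem:shift}\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:tools}
\end{table}

The shorter argument also gives more. Ref.~\cite{gan} obtains an approximation term $\sqrt{\epsilon_1}$ with a link function and $\epsilon_1$ without one, and interprets the difference as additional bias. Thm.~\ref{thm:main} shows that the linear dependence persists with the link. Moreover, the validation set can be much smaller than the training set, which saves measurements. We have not tried to optimize the constants, and we make no claim that the rate in $N_1$ is optimal.

\appendix

\section{Details on the learning guarantee}
\label{app:proof}

\subsection{Normalization and two lemmas}

Divide $\bar y$ and $c$ by $2\Delta$, multiply all weights and $\xi$ by $L/(2\Delta)$, and replace $u(s)$ by $u(2\Delta s/L)/(2\Delta)$. This maps a run of the algorithm to a run with
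\begin{equation}
L=\lambda=1,\qquad \Delta=\tfrac12 .
\end{equation}
It multiplies $B$, $M$ and $\sqrt{\epsilon_1}$ by $L/(2\Delta)$ and divides $\sigma$ by $2\Delta$, so both sides of Eq.~\eqref{eq:main} are divided by $4\Delta^2$. We therefore prove Thm.~\ref{thm:main} in these units, in which any two of $\bar y$, $c$ and $h_v$ differ by at most $1$.

The first lemma is deterministic. We follow the distance to $w$, rather than its square, so that shot noise enters only through the triangle inequality.

\begin{lemma}[A good iterate]\label{lem:descent}
Let $\chi=\Eh[\xi^2]$ and $\gamma=\|\Eh[(\bar y-c)\phi]\|$. For some $t\le T$, we have $\|w^t-w\|\le B$ and
\begin{equation}\label{eq:good}
\Eh[r_{w^t}^2]\le4\big(\chi+B\gamma+B^2/T\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $r=r_{w^t}$, $d_t=\|w^t-w\|$ and $q_t=\|w^t-w-\Eh[r\phi]\|$. By Eq.~\eqref{eq:update}, $d_{t+1}\le q_t+\gamma$. A non-decreasing $1$-Lipschitz function satisfies $(u(s)-u(s'))(s-s')\ge(u(s)-u(s'))^2$, so Eq.~\eqref{eq:model} gives $r\langle w^t-w,\phi\rangle\ge r^2+r\xi$. Together with $\|\Eh[r\phi]\|^2\le\Eh[r^2]$ and $2r\xi\ge-r^2/2-2\xi^2$, this yields
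\begin{equation}
d_t^2-q_t^2=2\,\Eh[r\langle w^t-w,\phi\rangle]-\|\Eh[r\phi]\|^2
\ge\Eh[r^2+2r\xi]\ge\tfrac12\Eh[r^2]-2\chi .
\end{equation}
Suppose that $d_t\le B$ and Eq.~\eqref{eq:good} fails at $t$. Then $d_t^2-q_t^2>2B(\gamma+B/T)$. In particular $0<d_t+q_t\le2B$, so $d_t-q_t>\gamma+B/T$, and hence $d_{t+1}<d_t-B/T$. Since $d_1\le B$ and $d_{T+1}\ge0$, Eq.~\eqref{eq:good} cannot fail at all of $t=1,\dots,T$. At the first $t$ where it holds, we still have $d_t\le B$.
\end{proof}

The second lemma is the Gaussian case of the PAC-Bayesian inequality; compare Lem.~2.2 of Ref.~\cite{catonigiulini}. We write $\E_g$ for the average over a standard Gaussian vector $g\in\mathbb{R}^p$, which is used only in the analysis.

\begin{lemma}[Gaussian shift]\label{lem:shift}
Let $\Eh$ be the average over a sample $\mathcal S$ of $N$ independent examples, and let $\ell>0$. Let $F(a,z)$ be a measurable real function such that $|F(a,z)|/(1+\|a\|)$ is bounded. With probability at least $1-e^{-\ell}$, simultaneously for all $a\in\mathbb{R}^p$,
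\begin{equation}\label{eq:shift}
\Eh\,\E_g[F(a+g,z)]\le\E\,\E_g\big[e^{F(a+g,z)}-1\big]+\frac{\|a\|^2/2+\ell}{N}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu(a)=\E[e^{F(a,z)}]$ and $G(a)=N\big(\Eh[F(a,z)]+1-\mu(a)\big)$. For each $a$, independence gives $\E_{\mathcal S}[e^{G(a)}]=(\mu(a)e^{1-\mu(a)})^N\le1$. Hence $\E_{\mathcal S}\E_g[e^{G(g)}]\le1$, and by Markov's inequality $\E_g[e^{G(g)}]\le e^\ell$ with probability at least $1-e^{-\ell}$. On this event, translate the Gaussian integral by any $a$ and apply Jensen's inequality:
\begin{equation}
e^\ell\ge\E_g\big[e^{G(g)}\big]
=\E_g\big[e^{G(a+g)-\langle a,g\rangle-\|a\|^2/2}\big]
\ge e^{\E_g[G(a+g)]-\|a\|^2/2}.
\end{equation}
The growth condition makes $G(a+g)$ integrable. Taking logarithms gives Eq.~\eqref{eq:shift}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We apply Lem.~\ref{lem:shift} to four choices of $F$, each time bounding its right-hand side by
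\begin{equation}\label{eq:exp}
e^s-1\le s+s^2\qquad(|s|\le1).
\end{equation}
When $F$ does not depend on $a$, we take $a=0$. The first three steps use the training set and $\ell=\log(4/\delta)>1$. Thus $\ell/N_1=\eta$, and each of these steps fails with probability at most $\delta/4$.

\medskip\noindent\emph{Approximation.} Take $F=\xi^2/M^2\in[0,1]$; if $M=0$, there is nothing to prove. As $e^F-1\le2F$, the lemma gives
\begin{equation}\label{eq:chi}
\chi\le2\epsilon_1+M^2\eta .
\end{equation}

\medskip\noindent\emph{Shot noise.} The vector $X=(\bar y-c)\phi$ satisfies $\E[X]=0$, $\|X\|\le1$ and $\E[\|X\|^2]\le\sigma^2$. As in Ref.~\cite{catonigiulini}, take a linear function $F=\langle a,X\rangle/b$, here with $b=2+\sigma/\sqrt\eta$. For a unit vector $a$,
\begin{equation}
\E_g\big[e^{F(a+g,z)}\big]=e^{s},\qquad
s=\frac{\langle a,X\rangle}{b}+\frac{\|X\|^2}{2b^2},\qquad
|s|\le\frac{5\|X\|}{4b}\le1 .
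\end{equation}
Since $\E[s+s^2]\le3\sigma^2/b^2$, the lemma gives $\langle a,\Eh[X]\rangle/b\le3\sigma^2/b^2+2\eta$. Maximizing over unit vectors $a$,
\begin{equation}\label{eq:gamma}
\gamma\le3\sigma^2/b+2b\eta\le5\sigma\sqrt\eta+4\eta .
\end{equation}

\medskip\noindent\emph{Generalization.} Let $\tau^2=B/\sqrt{N_1}$ and take $F=-\frac12r_{w+\tau a}^2\in[-\frac12,0]$, so that $e^F-1\le F/2$. For any $v$ with $\|v-w\|\le B$, the point $a=(v-w)/\tau$ has $\|a\|^2/N_1\le\tau^2$. At this point the lemma gives
\begin{equation}\label{eq:smoothed}
\E\,\E_g[r_{v+\tau g}^2]\le2\,\Eh\,\E_g[r_{v+\tau g}^2]+2\tau^2+4\eta .
\end{equation}
At every input, $\E_g[(r_{v+\tau g}-r_v)^2]\le\tau^2\E_g[\langle g,\phi\rangle^2]\le\tau^2$, because $u$ is $1$-Lipschitz. The inequality $(s+s')^2\le2s^2+2s'^2$ therefore shows that
\begin{equation}
r_v^2\le2\,\E_g[r_{v+\tau g}^2]+2\tau^2
\qquad\text{and}\qquad
\E_g[r_{v+\tau g}^2]\le2r_v^2+2\tau^2 .
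\end{equation}
Use the first bound on the left of Eq.~\eqref{eq:smoothed} and the second on the right. Simultaneously for all $v$ with $\|v-w\|\le B$, we obtain
\begin{equation}\label{eq:gen}
\ER(h_v)\le8\,\Eh[r_v^2]+14B/\sqrt{N_1}+8\eta .
\end{equation}

\medskip\noindent\emph{Validation.} This is the standard hold-out argument~\cite{gyorfi}. Condition on the training set, and put $R_t=\ER(h_{w^t})$ and
\begin{equation}
Z_t=(h_{w^t}-\bar y)^2-(c-\bar y)^2=r_{w^t}\,(h_{w^t}+c-2\bar y).
\end{equation}
Then $|Z_t|\le1$, $\E[Z_t]=R_t$ and $\E[Z_t^2]\le4R_t$. Apply the lemma on the validation set to the $2T$ functions $F=\pm Z_t/8$, with $\ell=\log(8T/\delta)$. Except with probability $\delta/4$, the validation means $\bar Z_t$ satisfy $|\bar Z_t-R_t|\le R_t/2+8\eta'$ for all $t\le T$. The returned index $t^*$ minimizes $\bar Z_t$, so for every $t\le T$,
\begin{equation}\label{eq:val}
\ER(h)=R_{t^*}\le2\bar Z_{t^*}+16\eta'\le2\bar Z_t+16\eta'\le3R_t+32\eta' .
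\end{equation}

\medskip\noindent\emph{Conclusion.} With probability at least $1-\delta$, all four steps succeed. Take the iterate given by Lem.~\ref{lem:descent} in Eqs.~\eqref{eq:gen} and~\eqref{eq:val}, and insert Eqs.~\eqref{eq:chi} and~\eqref{eq:gamma}:
\begin{equation}
\ER(h)\le96\Big(2\epsilon_1+M^2\eta+5B\sigma\sqrt\eta+4B\eta+\frac{B^2}{T}\Big)+\frac{42B}{\sqrt{N_1}}+24\eta+32\eta' .
\end{equation}
This is Eq.~\eqref{eq:main} in the normalized units. \qed

\subsection{Proof of Corollary~\ref{cor:gan}}
\label{app:cor}

We return to the original units and note that $\eta=\OO(\epsilon_5^2)$, $\epsilon_4=\sigma\epsilon_5$ and $\epsilon_3\le\epsilon_5$. Since $\ER(h)\le4\Delta^2$ always holds, we may assume $\epsilon_5\le1$, so that $\epsilon_5^2\le\epsilon_5\le\epsilon_2$. For the same reason, any term $A^2$ of Eq.~\eqref{eq:main}, with $A\ge0$, may be replaced by $\min\{A^2,\Delta^2\}\le\Delta A$. This turns the first two terms into $\OO(L\Delta\sqrt{\epsilon_1}+L\Delta M\epsilon_2)$. By the choice of $T$ and $N_2$, the last two are $\OO(LB\epsilon_4+LB\Delta\epsilon_3+\Delta^2\epsilon_5)$. The middle four have the same bound, apart from $LB\Delta\eta=\OO(LB\Delta\epsilon_5^2)$. The three alternatives in Eq.~\eqref{eq:range} make this term $\OO(LB\Delta\epsilon_3)$, $\OO(LB\epsilon_4)$ and $\OO(\Delta^2\epsilon_5)$, respectively. \qed

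\section{Proof of Proposition~\ref{prop:range}}
\label{app:range}

Both examples have a single feature, $N_s=1$ and $\epsilon_1=M=0$.

\medskip\noindent(a) For an integer $B\ge2$, set $N_1=B^3$ and $q=1/(4N_1)$. Take $O=\operatorname{diag}(-1,0,1)$ and $\rho(x)=\operatorname{diag}(q,1-2q,q)$, so that $c=0$ and $\bar\sigma=2q$. Let $\phi(x)$ be $1$ or $1/B$ with equal probability, and let $u(s)=\min\{0,\max\{-1,s-1\}\}$. Then Eq.~\eqref{eq:model} holds with $w=B$ and $L=\Delta=1$.

Consider the event that the first $B^2$ training examples have $(\phi,\bar y)=(1,-1)$ and all other training labels are $0$. Its probability is at least
\begin{equation}
(q/2)^{B^2}(1-2q)^{N_1}\ge\tfrac12(8N_1)^{-B^2}=:2\delta .
\end{equation}
On this event, $\Eh[\bar y\phi]=-1/B$. If $w^t\le1$, then $-u(w^t\phi)\phi$ is at most $1-w^t$ when $\phi=1$, and at most $1/B$ when $\phi=1/B$. Hence
\begin{equation}
w^{t+1}\le w^t-1/B+(1-w^t)+1/B=1 .
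\end{equation}
By induction, every iterate is at most $1$. Each therefore predicts at most $-1/2$ when $\phi=1/B$, and has risk at least $1/8$. On the other hand, $\log(1/\delta)=\OO(B^2\log B)$, so $B\epsilon_3=B^{-1/2}$ and $B\epsilon_4\le\epsilon_5=\OO(\sqrt{(\log B)/B})$. The right-hand side of Eq.~\eqref{eq:gan} thus tends to $0$ as $B\to\infty$.

\medskip\noindent(b) Let a measurement return $\Delta$ with probability $3/4$ and $-\Delta$ otherwise. Take $\phi=1$ and $w=B=\Delta/2$, and let $u$ clip its argument to $[-\Delta,\Delta]$. Then $c=\Delta/2$, $L=1$, and $BL/\epsilon_4$ does not depend on $\Delta$. For any $N_1$, a sufficiently small $\Delta$ therefore makes the prescribed validation size $N_2=1$, whatever its constant factor. With probability $1/4>\delta$, the single validation label is $-\Delta$. Since $h_{w^1}=0$ is a candidate, the algorithm then returns some $h\le0$, whose risk is at least $\Delta^2/4$. For large $N_1$, this exceeds the right-hand side of Eq.~\eqref{eq:gan}, which is $\OO(\Delta^2/\sqrt{N_1})$. \qed

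\end{document}
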